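# The central limit theorem for k-means clustering in high dimension and its sharp dimension threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** Inference for k-means cluster centers rests on Pollard's central limit theorem, in which the dimension $p$ is fixed. The usual empirical process argument extends it only to $p\ll n^{1/3}$. This article shows that the true threshold is $n^{1/2}$ and determines what happens at and beyond it. For a class of distributions that includes Gaussian mixtures with dependent variables, every linear functional of the estimated centers obeys Pollard's theorem when $p^2/n\to0$. The condition is necessary already for two spherical Gaussian clusters. For $p\le n^a$ with $a<4/7$, the centers remain asymptotically normal with the classical variance, but around a point displaced by an explicit bias of order $p/n$. A half-sample correction removes this bias. The results carry over to k-means regularized by hard thresholding, with the number of informative variables in place of $p$. The main tool is a leave-one-out analysis that requires neither convexity nor differentiability of the empirical criterion.

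**AMS 2000 subject classifications:** Primary 62H30; secondary 62E20.

**Keywords and phrases:** K-means, diverging dimension, asymptotic normality, bias correction, leave-one-out, oracle property.

## 1. Introduction

K-means clustering summarizes a sample by $K$ centers and groups each observation with its nearest center. The coordinates of the centers are then used to describe the clusters and to judge which variables distinguish them. Their sampling distribution was found by Hartigan [6] on the line and by Pollard [12, 13] in any fixed dimension. In many applications the number of variables is not small relative to the sample size, and it matters how far this distribution can be trusted.

Two lines of work bear on the question. The first concerns clustering itself. Risk bounds for k-means are available in arbitrary dimension [2, 9], and sparse versions are studied in [21, 18, 10, 17]. Sun, Wang and Fang [18] analyze regularized k-means for $p=O(n^a)$ with $a<1/3$. Their arguments invoke an extension of Pollard's theorem to diverging dimension, but do not prove one. The second line concerns general M-estimators. For smooth criteria, normality holds when $p^2/n$ is small [14, 7], and bias correction goes further [11]. When the score has jumps, as it does for k-means, the standard results require $p^3/n$ to be small, up to logarithms [7, 1]. Leave-one-out analysis [5] reaches higher dimensions, but relies on convexity. The k-means criterion is neither smooth nor convex, and in high dimension it can have very many local minima [8].

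In this article we show that Pollard's theorem holds for $p=o(n^{1/2})$, with no logarithmic loss, and that this condition cannot be weakened. Both facts follow from an expansion of the estimated centers that is valid past the threshold. To second order, k-means estimates the minimizer of the population criterion minus its expected overfit. To our knowledge, neither the threshold nor the limit law at the threshold was known.

The key observation is that points deep inside a cluster enter the criterion only through their sum. Part of their noise therefore acts as a random linear perturbation of the criterion, and this perturbation masks the effect of any single observation. Such perturbations are added deliberately in differential privacy [4]. Here one is found in the data. We also borrow the pooling of observations far from a boundary from [15], and the cavity and convexity arguments of spin glass theory [20].

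Section 2 sets up the problem. Section 3 states the expansion and the bias correction, and section 4 shows that the threshold is sharp. Section 5 treats regularized k-means, and section 6 discusses limitations. The assumptions and all proofs are in the Appendix.

## 2. K-means clustering and its central limit theorem

Let $X_1,\dots,X_n$ be independent copies of $X\in R^p$. The number of clusters $K\ge2$ is fixed, while $p$ and the law of $X$ may depend on $n$. For centers $C=(C_1,\dots,C_K)\in R^{Kp}$, put
$$
\ell(x,C)=\tfrac12\min_k\|x-C_k\|^2,\qquad W(C)=E\ell(X,C),\qquad W_n(C)=\frac1n\sum_{i=1}^n\ell(X_i,C).
$$
Let $\bar C$ minimize $W$. Let $\widehat C$ be any minimizer of $W_n$, labeled so as to be closest to $\bar C$.

Write $z(x,C)$ for the index of a center nearest to $x$, and $\pi_k(C)=P(z(X,C)=k)$. Let $g(x,C)\in R^{Kp}$ have $x-C_k$ in block $k=z(x,C)$ and zero in the other blocks. Then $\nabla W(C)=-Eg(X,C)$. Define
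$$
\Gamma(C)=\nabla^2W(C),\qquad V(C)=E\,g(X,C)g(X,C)^T.
$$
We omit the argument $C$ when it equals $\bar C$. For a sufficiently regular density $f_X$, Pollard [13] gives
$$
u^T\Gamma(C)u=\sum_k\pi_k(C)\|u_k\|^2-\sum_{k<l}\int\frac{\{u_k^T(x-C_k)-u_l^T(x-C_l)\}^2}{\|C_k-C_l\|}f_X(x)\,dS(x),\tag{1}
$$
where each integral is over the common face of cells $k$ and $l$. For fixed $p$, his theorem states that $\sqrt n(\widehat C-\bar C)$ converges in distribution to $N(0,\Gamma^{-1}V\Gamma^{-1})$.

The classical proof approximates $\widehat C-\bar C$ by
$$
\zeta=\Gamma^{-1}Z/n,\qquad Z=\sum_{i=1}^ng(X_i).
$$
Because $g$ jumps across the faces, that proof bounds the error by roughly $(p/n)^{3/4}$. This bound is negligible against $n^{-1/2}$ only when $p\ll n^{1/3}$.

## 3. Asymptotic normality with diverging dimension

Assumptions (i)–(iii) in the Appendix are dimension-free counterparts of Pollard's conditions. They ask for sub-Gaussian tails, a well-identified optimum with affinely independent centers, and a density that is smooth in the $K-1$ directions joining the centers. Assumption (iv) strengthens (iii) by asking that $X$ contain an independent $N(0,\sigma^2I_p)$ summand. It holds for any Gaussian mixture whose covariance matrices have eigenvalues bounded away from zero. The variables need not be independent, and the centers need not be sparse.

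Define
$$
\tau(C)=\tfrac12\operatorname{tr}\{\Gamma(C)^{-1}V(C)\},\qquad\beta=\Gamma^{-1}\nabla\tau(\bar C).
$$
Throughout, $v=v_n$ is an arbitrary deterministic unit vector in $R^{Kp}$, and $s_v^2=v^T\Gamma^{-1}V\Gamma^{-1}v$.

**Theorem 1.** *Suppose that Assumptions (i), (ii) and (iv) hold, and that $p\le n^a$ for some $a<4/7$. Then $\|\beta\|=O(p)$, $s_v$ is bounded away from zero and infinity, and*
$$
v^T(\widehat C-\bar C)=v^T\zeta+\frac{v^T\beta}{n}+o_p(n^{-1/2}).\tag{2}
$$
*Consequently $\sqrt n\,v^T(\widehat C-\bar C-\beta/n)/s_v\to N(0,1)$ in distribution. The same limit holds without the term $\beta/n$ if and only if $v^T\beta=o(\sqrt n)$, and in particular whenever $p^2/n\to0$.*

The quantity $\tau(C)/n$ is the familiar measure of overfit from Takeuchi's information criterion [19]. To first order, $\bar C+\beta/n$ minimizes $W-\tau/n$. The estimated centers thus drift toward configurations that can fit more noise.

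Below the threshold, neither a Gaussian component nor global optimization is needed. Call $C$ a *Lloyd fixed point* if every center is the mean of the observations assigned to it under a nearest-center assignment.

**Theorem 2.** *Suppose that Assumptions (i)–(iii) hold, and that $p\le n^a$ for some $a<1/2$. Then*
$$
v^T(\widehat C-\bar C)=v^T\zeta+o_p(n^{-1/2}).
$$
*There is a constant $\eta_0>0$ such that this expansion holds uniformly over all Lloyd fixed points within distance $\eta_0$ of $\bar C$.*

The bias in (2) can be removed without estimating any surface integral, by the half-sample device of Quenouille [16]. Take $n$ even. Let $\widehat C^{[1]}$ and $\widehat C^{[2]}$ be the k-means centers of the two halves of the sample, labeled to match $\widehat C$.

**Corollary 1.** *Under the conditions of Theorem 1, the estimator $\widetilde C=2\widehat C-(\widehat C^{[1]}+\widehat C^{[2]})/2$ satisfies $\sqrt n\,v^T(\widetilde C-\bar C)/s_v\to N(0,1)$ in distribution.*

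To see this, apply (2) to the three estimators. The linear terms combine to $v^T\zeta$ and the biases cancel. The correction costs nothing in asymptotic variance.

## 4. Sharpness of the dimension condition

Suppose that the first $p_0$ variables carry the clusters. Let the remaining variables be centered, with variances $\sigma_j^2$, and independent of each other and of the first $p_0$. Consider centers $C$ that vanish on these noise variables.

Let $\Pi(C)=\operatorname{diag}(\pi_k(C))$. Let $L(C)$ be the $K\times K$ graph Laplacian whose edge weights are the face integrals $\int f_X\,dS/\|C_k-C_l\|$. By (1), $\Gamma(C)$ and $V(C)$ are block diagonal, and their blocks for noise variable $j$ are $\Pi-\sigma_j^2L$ and $\sigma_j^2\Pi$. Hence
$$
\tau(C)=\tau_0(C)+\frac12\sum_{j>p_0}\sigma_j^2\operatorname{tr}\big[\{\Pi(C)-\sigma_j^2L(C)\}^{-1}\Pi(C)\big],\tag{3}
$$
where $\tau_0$ involves only the informative variables. Each noise variable therefore contributes to the bias of the informative coordinates. The simplest model shows that these contributions need not cancel.

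**Theorem 3.** *Let $X\sim\frac12N(\mu e_1,I_p)+\frac12N(-\mu e_1,I_p)$, where $e_1$ is the first coordinate vector and $\mu$ is any sufficiently large constant. Then $\bar C=(c_*e_1,-c_*e_1)$, where $c_*=\mu\{2\Phi(\mu)-1\}+2\phi(\mu)$ and $\phi,\Phi$ are the standard normal density and distribution function. Put $\hat c=(\widehat C_{11}-\widehat C_{21})/2$. If $p\le n^a$ for some $a<4/7$, then*
$$
\sqrt n(\hat c-c_*)+\frac p{\sqrt n}\,\frac{\phi(\mu)}{\mu^2\{2\Phi(\mu)-1\}^2}\ \longrightarrow\ N(0,\,1+\mu^2-c_*^2)
$$
*in distribution. In this range, Pollard's limit holds for $\hat c$ if and only if $p^2/n\to0$.*

When $p/\sqrt n$ tends to a positive constant, the limit is a shifted normal law. When $p/\sqrt n\to\infty$ within the stated range, the coverage of the classical confidence interval tends to zero.

## 5. Oracle property of regularized k-means clustering

When $p$ exceeds $n$, variables have to be selected. Write $C_{(j)}=(C_{1j},\dots,C_{Kj})^T$. As in [18], call $\mathcal A=\{j:\bar C_{(j)}\ne0\}$ the informative set, and let $p_0=|\mathcal A|$. We use the regularized criterion of [18] with the hard-thresholding penalty of [17]. Thus $\widehat C^\lambda$ minimizes
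$$
W_n(C)+\lambda\sum_{j=1}^p\mathbf 1(C_{(j)}\ne0).
$$

**Theorem 4.** *Suppose that Assumptions (i), (ii) and (iv) hold, that $\log p=n^{o(1)}$, and that $p_0\le n^a$ for some $a<4/7$. Let $\lambda=n^{-b}$ with $0<b<\min\{1,3(1-a)/2\}$, and suppose that $\min_{j\in\mathcal A}\|\bar C_{(j)}\|^2/\lambda\to\infty$. Then, with probability tending to one, $\widehat C^\lambda$ selects exactly $\mathcal A$ and is a k-means solution for the variables in $\mathcal A$. Its nonzero part satisfies (2), with $\zeta$ and $\beta$ computed from these variables.*

The classical limit law therefore holds after selection when $p_0^2/n\to0$, even if $p$ grows faster than every power of $n$. The choice $\lambda=n^{-9/14}$ is always admissible, and it covers informative variables of equal strength $\|\bar C_{(j)}\|^2\asymp1/p_0$. The condition $p_0^2/n\to0$ is again sharp. To see this, replace $e_1$ in Theorem 3 by a unit vector with $p_0$ equal nonzero entries and use rotation invariance.

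## 6. Discussion

Classical inference for k-means centers is valid when the squared number of variables used is small relative to the sample size. Just past that point the normal shape and the variance are unchanged, and only the centering fails.

Several questions remain. The exponent $1/2$ is sharp, but $4/7$ comes from our proof and we do not claim that it is optimal. Above the threshold, our expansion concerns global minimizers only. Affine independence excludes some symmetric designs, such as four centers on a square. We have also not treated growing $K$, or the additional shrinkage bias of the adaptive group lasso.

## Appendix

**Assumptions.** The positive constants $B,\gamma,\sigma$ do not depend on $n$.

(i) $E\exp\{(u^TX)^2/B^2\}\le2$ for every unit vector $u\in R^p$.

(ii) $W(C)-W(\bar C)\ge\gamma\min\{d(C,\bar C)^2,1\}$ for all $C$, where $d$ is Euclidean distance after the best relabeling. The matrix with columns $\bar C_k-\bar C_1$, $k=2,\dots,K$, has $K-1$ singular values that are at least $\gamma$.

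(iii) Let $M$ be the span of these columns, and write $X=X^\perp+X^M$ with $X^M\in M$ and $X^\perp\perp M$. Given $X^\perp$, the vector $X^M$ has a three times continuously differentiable density $f$ on $M$. The derivatives of $f$ of orders $0$ to $3$ at $y$ are bounded by $He^{-\|y\|}$, where $H=H(X^\perp)$ and $EH^2\le B$.

(iv) $X=Y+\epsilon$, where $\epsilon\sim N(0,\sigma^2I_p)$ is independent of $Y$.

Assumptions (i) and (iv) imply (iii), with a larger $B$. Indeed, given $(Y,\epsilon^\perp)$ the bound holds with $H$ a multiple of $e^{\|Y^M\|}$, and one then averages given $X^\perp$.

**Conventions.** Constants in $\lesssim$ and $O(\cdot)$ depend only on $K,B,\gamma,\sigma$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-D})$ for every $D$. We write $A\prec b$, or $A=O_\prec(b)$, if $|A|\le n^\varepsilon b$ w.o.p. for each $\varepsilon>0$. All variables below have polynomially bounded moments, so these bounds pass to conditional expectations. Minimizers are selected measurably.

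Put $\bar p=n^a$ and $r=(\bar p/n)^{1/2}$. By (i), $\|X\|^2\lesssim\bar p$ w.o.p., $\|Z\|\prec nr$, and
$$
\|\Delta\|\prec b\ \text{ with }\Delta\text{ independent of }X\quad\Longrightarrow\quad\Delta^TX\prec b.\tag{4}
$$
We use the Bernstein, Efron–Stein and Gaussian Poincaré inequalities in their standard forms [3].

Write $C=\bar C+\delta$. Let $g_k(x)\in R^{Kp}$ have $x-\bar C_k$ in block $k$ and zero elsewhere. For a deterministic $u\in R^{Kp}$ of bounded norm, put
$$
\psi_k(x)=u^Tg_k(x),\qquad q_k(x)=\tfrac12g_k(x)^T\Gamma^{-1}g_k(x).
$$
Let $F_{kl}\subset M$ be the trace on $M$ of the face between cells $k$ and $l$ of $\bar C$. For functions $G_1,\dots,G_K$, define
$$
\langle\psi,G\rangle_\partial=\sum_{k<l}\frac1{\|\bar C_k-\bar C_l\|}\,E\int_{F_{kl}}\{(\psi_k-\psi_l)(G_k-G_l)\}(X^\perp+y)\,f(y)\,dS(y).
$$

The four lemmas below assume (i)–(iii).

**Lemma A.1.** *We have $\pi_k\gtrsim1$, $\|\bar C\|\lesssim1$ and $2\gamma I\preceq\Gamma\preceq I$. There is a constant $\eta_0>0$ such that the following hold on $\|\delta\|\le\eta_0$.*

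*(a) The derivatives of $W$ of orders one to four are bounded in operator norm, and $\|\Gamma(C)-\Gamma\|\le\gamma$.*

*(b) The functions $\pi_k(C)$ have bounded Lipschitz constants.*

*(c) $P(|\|X-C_k\|^2-\|X-C_l\|^2|\le t)\lesssim t$ for $k\ne l$.*

*Moreover, if $\Gamma_u$ is the derivative of $\Gamma(C)$ at $\bar C$ in direction $u$, then*
$$
u^T\nabla\tau(\bar C)=-\tfrac12\operatorname{tr}(\Gamma_u\Gamma^{-1}V\Gamma^{-1})+\langle\psi,q\rangle_\partial,\tag{5}
$$
*and both terms are $O(p)$.*

*Proof.* Each $\bar C_k$ is the mean of its cell, so $\|\bar C_k\|\lesssim\pi_k^{-1/4}$ by (i). Sending center $k$ far away and assigning its cell to center $l$ shows, by (ii), that $\pi_k\|\bar C_k-\bar C_l\|^2\ge2\gamma$. Applied to the smallest cell, these two inequalities give the first two bounds. The bounds on $\Gamma$ follow from (ii) and from $W(\bar C+\delta)\le W(\bar C)+\frac12\sum_k\pi_k\|\delta_k\|^2$.

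By (ii), there is a bounded linear map $\Lambda:R^K\to M$ with $(\bar C_k-\bar C_l)^T\Lambda b=b_k-b_l$. Then
$$
z(x,\bar C+\delta)=z\big(x+\Lambda b(x,\delta)\big),\qquad b_k(x,\delta)=\delta_k^T(x-\bar C_k)-\tfrac12\|\delta_k\|^2.\tag{6}
$$
For small $\delta$, the map $x\mapsto x+\Lambda b(x,\delta)$ is an invertible affine map of each fiber $x^\perp+M$. After this change of variables, $u^T\nabla W(C)$ and $\pi_k(C)$ are integrals over fixed cells. Up to three derivatives in $\delta$, in unit directions, produce derivatives of $f$ multiplied by polynomials in $y$ and in finitely many bounded linear forms of $X^\perp$. Their integrals are bounded by (i), (iii) and the Cauchy–Schwarz inequality. This proves (a) and (b). Part (c) follows by integrating the envelope of $f$ over a slab.

The same change of variables shows that $V(C)$ is differentiable. Differentiating $\Gamma(C)^{-1}$ in $\tau$ gives the first term of (5). The remaining term is the derivative of $\frac12E\,g(X,C)^T\Gamma^{-1}g(X,C)$. Its contribution from the interiors of the cells vanishes, because $g$ has mean zero on each cell. The face between cells $k$ and $l$ moves into cell $l$ at speed $(\psi_k-\psi_l)/\|\bar C_k-\bar C_l\|$, which gives the second term. Both terms are $O(p)$, since the matrices have bounded operator norms and $E\|X\|^8\lesssim p^4$. □

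**Lemma A.2.** *For each $\eta>0$ there is $c>0$ such that, if $p\le cn$ and $n$ is large, the following holds with probability at least $1-e^{-cn}$. Every $C$ with $W_n(C)\le W_n(\bar C)+c$ has $d(C,\bar C)\le\eta$.*

*Proof.* Let $P_n$ be the empirical measure. Voronoi cells $A$ form a class of VC dimension $O(p)$. Truncation, the VC inequality, Bernstein's inequality for the truncated tails, and a net over unit vectors $u$ show that
$$
\sup_{A,u}\max_{m=0,1,2}\big|(P_n-P)(u^TX)^m1_A\big|
$$
is below any prescribed constant, with the stated probability.

Put $\mathcal G(A)=\|PX1_A\|^2/P(A)$, and define $\mathcal G_n$ likewise from $P_n$. We have $\mathcal G(A)\le\sup_uP(u^TX)^21_A\lesssim P(A)^{1/2}$, and the first inequality also holds for $P_n$. Treating small and large cells separately, $\mathcal G_n-\mathcal G$ is uniformly small.

For the cells $A_k$ of $C$, with sample means $\hat m_k$,
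$$
2W_n(C)=P_n\|X\|^2-\sum_k\mathcal G_n(A_k)+\sum_kP_n(A_k)\|C_k-\hat m_k\|^2.
$$
The hypothesis thus forces the last sum to be small, and $\sum_k\mathcal G(A_k)$ to be nearly maximal. By (ii), the population means of the $A_k$ are close to $\bar C$. No cell has small probability, since merging it with another would give a nearly optimal solution with $K-1$ centers. Hence the $\hat m_k$, and then the $C_k$, are close to $\bar C$. □

Define the empirical gradient $D_n(\delta)=-n^{-1}\sum_ig(X_i,\bar C+\delta)$. Let $n_k(\delta)$ be the number of observations with label $k$. Ties may be broken arbitrarily.

**Lemma A.3.** *Uniformly over $\|\delta\|,\|\delta'\|\le\eta_0$ and all tie-breaking rules,*
$$
\big\|D_n(\delta)-D_n(\delta')-\nabla W(\bar C+\delta)+\nabla W(\bar C+\delta')\big\|\prec r\|\delta-\delta'\|^{1/2}+r^2,\tag{7}
$$
*and $|n_k(\delta)/n-\pi_k|\prec r+\|\delta\|$. Here $\bar p$ may be any number in $[p,n]$. Outside the event $\max_i\|X_i\|>n$, the bounds with factor $n^\varepsilon$ fail with probability at most $\exp(-\bar pn^{\varepsilon/2})$ for large $n$.*

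*Proof.* Take an $n^{-3}$-net of the ball and a $1/2$-net of unit vectors $u$. Their log-cardinalities are $O(\bar p\log n)$. Consider net points $\delta,\delta'$ at distance $\Delta$.

A summand of $u^T\{D_n(\delta)-D_n(\delta')\}$ is at most $\Delta$ in absolute value when the two labels agree. Otherwise it is bounded by a multiple of $\omega=1+\sum_k|u_k^TX|$. By (i), (6) and Lemma A.1(c), the labels differ with probability $O(\Delta\log n+1/n)$.

If an event $A$ has probability at most $\theta$, where $\theta\ge1/n$, then truncating $\omega$ at a multiple of $\log n$ gives $E\omega^m1_A\le m!\,\theta\,\{O(\log n)\}^m$. Bernstein's inequality therefore bounds the centered average by
$$
O(\log^2n)\{(\Delta t/n)^{1/2}+t/n\}
$$
outside probability $2e^{-t}$. Take $t=2\bar pn^{\varepsilon/2}$ and a union bound.

If $\|X_i\|\le n$, the label of $X_i$ at a general $\delta$ can differ from its label at the nearest net point only when two of its squared distances there differ by at most $1/n$. This event has probability $O(1/n)$. The same Bernstein bound shows that all such observations together contribute $O_\prec(r^2)$. The counts are treated in the same way. □

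**Lemma A.4.** *Let $\delta$ and $G_1,\dots,G_K$ be random and independent of $X$, with $\|\delta\|\prec r$ and $|G_k(x)|\lesssim1+\|x\|$. Suppose that the suprema and Lipschitz constants of the $G_k$ on*
$$
\mathcal N=\{X^\perp+y:\ y\in M,\ \|y\|\le\log^2n\}
$$
*are $O_\prec(r^2)$. Let $z^G(x)$ minimize $\frac12\|x-\bar C_k-\delta_k\|^2-G_k(x)$ over $k$. Then*
$$
E_X\big\{\psi_{z^G(X)}(X)-\psi_{z(X,\bar C+\delta)}(X)\big\}=\langle\psi,G\rangle_\partial+O_\prec(r^3).
$$

*Proof.* Work in one fiber. By (iii), the part outside $\mathcal N$ is negligible. By (4) and (6), the cells of $C=\bar C+\delta$ are images of those of $\bar C$ under an affine map within $O_\prec(r)$ of the identity. The two labels differ only within $O_\prec(r^2)$ of a face. By (ii), the region where three centers compete has volume $O_\prec(r^4)$.

Outside that region, consider a line in the fiber normal to the face between cells $k$ and $l$. Adding $G$ moves the switching point on this line into cell $l$ by
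$$
\frac{G_k-G_l}{\|(C_k-C_l)^M\|}+O_\prec(r^4),
$$
with $G$ evaluated on the face. Integrating gives the asserted face integrals, taken over the faces of $C$, with error $H\,O_\prec(r^4)$. Their integrands have suprema and Lipschitz constants $H\,O_\prec(r^2)$. Mapping the faces back to those of $\bar C$ thus changes the integrals by $H\,O_\prec(r^3)$. Finally, average over $X^\perp$. □

**Proof of Theorem 1.** Increasing $a$ if necessary, assume $1/2\le a<4/7$. Put $\alpha=(4/7-a)/2\in(0,1/28]$, so that $r=n^{-3/14-\alpha}$. Set
$$
R=n^{-3/14},\qquad w=n^{-1/7},\qquad t_0=n^{1/2-\alpha},\qquad\Theta=\{\delta:\|\delta\|\le R\},\qquad u=\Gamma^{-1}v.
$$

*Step 1: localization.* By Lemma A.2, $\hat\delta=\widehat C-\bar C$ has norm at most $\eta_0$ w.o.p. Since $D_n(\hat\delta)=0$ and $D_n(0)=-Z/n$, (7) gives $\|\hat\delta\|\prec r$. So $\hat\delta\in\Theta$ w.o.p.

On $\Theta$, the population increment in (7) may be replaced by $\Gamma(\delta-\delta')$, because $R^{3/2}\le r$. Suppose that $\delta,\delta'\in\Theta$ satisfy $nD_n(\delta)=\eta$ and $nD_n(\delta')=\eta'$. Then (7) first gives $\|\delta-\delta'\|\prec\|\eta-\eta'\|/n+r^2$, and substituting this back gives
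$$
\big\|\delta-\delta'-\Gamma^{-1}(\eta-\eta')/n\big\|\prec r(\|\eta-\eta'\|/n)^{1/2}+r^2.\tag{8}
$$

Integrating (7) along rays shows that, if $\|\eta\|\prec nr$, every minimizer of $nW_n(\bar C+\delta)-\eta^T\delta$ over $\Theta$ is interior w.o.p. It then satisfies $nD_n(\delta)=\eta$, because the criterion is a minimum of smooth functions. The same reasoning applies after any of the following changes:

- deleting one observation;
- adding a term $\frac12\|x-C_k\|^2$ with $\|x\|\le\bar p$;
- subtracting $tv^T\delta$ with $|t|\le t_0$.

Each changes the gradient by $O_\prec(\bar p)$. By (8), each moves the minimizers by $O_\prec(r^2)$. Taking $\delta'=0$ in (8) also shows that the minimizers of the original criterion, and of these modifications of it, satisfy
$$
\|\delta-\zeta\|\prec r^{3/2},\qquad\tilde u^T\delta\prec r^{3/2}\ \text{ for any deterministic bounded }\tilde u.\tag{9}
$$

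Compare $\hat\delta$ with the minimizer computed without $X_i$, to which (4) applies. This gives
$$
\max_{i,k}|X_i^T\hat\delta_k|\prec r+\bar p^{1/2}r^2\lesssim n^{-3\alpha}w.\tag{10}
$$

*Step 2: extracting a Gaussian perturbation.* Let $\Sigma_0$ equal $R^2I$ on $M$ and $wI$ on $M^\perp$. By (iv), for large $n$ we can write $X_i=X_i^\circ+N_i$, where $N_i\sim N(0,\Sigma_0)$ is independent of $X_i^\circ$.

Call $i$ *active* if $X_i^\circ$ is within distance $w$ of a face of $\bar C$, or if an independent coin with success probability $w$ comes up heads. Let $\mathcal L$ be the set of active indices. By Lemma A.1(c), $\rho=P(i\in\mathcal L)\asymp w$. Freeze the label of each inactive observation at $z_i=z(X_i^\circ)$, and put
$$
S(\delta)=\sum_{i\notin\mathcal L}\tfrac12\|X_i-\bar C_{z_i}-\delta_{z_i}\|^2+\sum_{i\in\mathcal L}\ell(X_i,\bar C+\delta).
$$
We have $S(\delta)\ge nW_n(\bar C+\delta)$. By (6) and (10), equality holds at $\hat\delta$ w.o.p. Thus $\hat\delta$ minimizes $S$ on $\Theta$ w.o.p.

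For each fixed $\delta\in\Theta$, the frozen labels agree with $z(X_i,\bar C+\delta)$ w.o.p., because $R/w=n^{-1/14}$. Freezing therefore changes the expected gradient negligibly, and the proof of Lemma A.3 applies to $S$ on $\Theta$. So do (8), (9) and the statements between them.

Let $\mathcal F$ be generated by $\mathcal L$ and $(X_i^\circ)_{i\notin\mathcal L}$. Given $\mathcal F$, the active observations are independent, and their common law has density at most $1/\rho$ with respect to the law of $X$. Up to an additive constant, the inactive $N_i$ enter $S$ only through the term $-\xi^T\delta$, where
$$
\xi_k=\sum_{i\notin\mathcal L,\ z_i=k}N_i.
$$
Given $\mathcal F$, the vector $\xi$ is centered Gaussian and independent of the active observations. Its covariance $\Sigma$ is block diagonal, and w.o.p. each block is $\Sigma_0$ multiplied by a number of order $n$.

Define the convex function
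$$
F(t)=\max_{\delta\in\Theta}\{tv^T\delta-S(\delta)\},
$$
and let $\delta_t$ be a maximizer. By convexity, w.o.p.,
$$
Q_-\le v^T\hat\delta\le Q_+,\qquad Q_\pm=\frac{F(\pm t_0)-F(0)}{\pm t_0}=\frac1{\pm t_0}\int_0^{\pm t_0}v^T\delta_t\,dt.\tag{11}
$$
We will bound the variance of $Q_\pm$ given $\mathcal F$ and compute its conditional mean.

*Step 3: the effect of one observation.* Fix $|t|\le t_0$ and $i\in\mathcal L$. A superscript $(i)$ indicates that observation $i$ is deleted. Define the gain from refitting after a point $x$ is added to cluster $k$:
$$
G_k(x)=\max_{\delta\in\Theta}\Big\{tv^T\delta-S^{(i)}(\delta)-\tfrac12\|x-\bar C_k-\delta_k\|^2\Big\}-F^{(i)}(t)+\tfrac12\|x-\bar C_k-\delta^{(i)}_{t,k}\|^2.
$$
Interchanging the optimizations over $\delta$ and over the label of $X_i$ gives
$$
F^{(i)}(t)-F(t)=\min_k\Big\{\tfrac12\|X_i-\bar C_k-\delta^{(i)}_{t,k}\|^2-G_k(X_i)\Big\}.\tag{12}
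$$
The label of $X_i$ at $\delta_t$ attains this minimum.

The function $G_k$ is convex, with $0\le G_k(x)\lesssim1+\|x\|$. A subgradient at $x$ is the displacement of center $k$ caused by adding $x$. By Step 1, the Lipschitz constant of $G_k$ on $\|x\|\le\bar p$ is therefore $O_\prec(r^2)$.

Let $X$ be a fresh observation, with $\mathcal N$ as in Lemma A.4. We claim that, uniformly over $x\in\mathcal N$,
$$
G_k(x)\prec r^2,\tag{13}
$$
$$
E_\xi G_k(x)=q_k(x)/n+O_\prec(r^{5/2}w^{-1/4}).\tag{14}
$$
Here $E_\xi$ integrates over $\xi$, holding $\mathcal F$, the active observations and $X$ fixed.

To prove the claims, replace $\xi$ in the deleted problem by a free vector $\eta$. Denote the resulting maximum by $\Psi(\eta)$ and a maximizer by $\delta(\eta)$, so that $\delta_t^{(i)}=\delta(\xi)$. Up to an irrelevant additive constant in $\Psi$, these functions do not depend on $\xi$. Put $h=g_k(x)$. Apart from a constant, adding $x$ contributes $h^T\delta-\frac12\|\delta_k\|^2$ to the maximand. The maximizers with and without the quadratic term lie within $O_\prec(r^2)$ of $\delta(\xi)$, and over that distance the quadratic term varies by $O_\prec(r^3)$. Hence
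$$
G_k(x)=\Psi(\xi+h)-\Psi(\xi)-h^T\delta(\xi)+O_\prec(r^3).\tag{15}
$$

For (13), the Lipschitz bound lets us take $x=X$. Since $\Sigma\succeq\bar pI$ w.o.p., we can split $\xi=\xi'+\xi''$ into conditionally independent parts with $\xi''\sim N(0,\bar pI)$. As $\|\xi''\|\prec\bar p$, (8) and (4) give
$$
h^T\{\delta(\xi'+\xi'')-\delta(\xi')\}\prec r^2.\tag{16}
$$
Given $h$, the likelihood ratio of $\xi''+h$ to $\xi''$ has second moment $\exp(\|h\|^2/\bar p)$, which is bounded w.o.p. By the Cauchy–Schwarz inequality, (16) remains true with $\xi''+h$ in place of $\xi''$. Subtracting the two bounds gives $h^T\{\delta(\xi+h)-\delta(\xi)\}\prec r^2$. By convexity this quantity dominates the main term in (15), which proves (13).

For (14), put $e(\eta)=\delta(\eta)-\delta(0)-\Gamma^{-1}\eta/n$. The main term in (15) equals
$$
\frac{q_k(x)}n+\int_0^1h^T\{e(\xi+sh)-e(\xi)\}\,ds.
$$
Since $\|\xi\|/n\prec rw^{1/2}$, (8) gives $\|e(\xi)\|\prec r^{3/2}w^{1/4}$. By (4), the same bound holds for $h^Te(\xi)$, uniformly on $\mathcal N$. Also,
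$$
h^T\Sigma^{-1}h\prec\frac{\bar p}{nw}+\frac1{nR^2}\lesssim\frac{r^2}w\le n^{-2/7}.
$$
Let $L_s$ be the likelihood ratio of $\xi+sh$ to $\xi$. Its variance is $\exp(s^2h^T\Sigma^{-1}h)-1\prec r^2/w$. Therefore
$$
E_\xi\,h^T\{e(\xi+sh)-e(\xi)\}=E_\xi\{h^Te(\xi)(L_s-1)\}\prec r^{3/2}w^{1/4}\cdot rw^{-1/2}.
$$
This proves (14). Its error term equals $O_\prec(n^{-1/2-5\alpha/2})$.

Because $1/\rho\le n$, the bounds (4) and (13) also hold with the active observation $X_i$ in place of $X$. Thus (12) gives
$$
F^{(i)}(t)-F(t)=\ell(X_i,\bar C+\delta_t^{(i)})+O_\prec(r^2).\tag{17}
$$

We need one further consequence. As a function of $\xi$, the quantity $F(t)-F^{(i)}(t)+\ell(X_i,\bar C)$ is Lipschitz, with gradient $\delta_t-\delta_t^{(i)}$ almost everywhere. By (17) and (4), it is $O_\prec(r)$. Gaussian integration by parts then gives, for deterministic bounded $\tilde u$,
$$
E_\xi\,\tilde u^T(\delta_t-\delta_t^{(i)})\prec r\,(\tilde u^T\Sigma^{-1}\tilde u)^{1/2}\prec\frac r{\sqrt nR}=n^{-1/2-\alpha}.\tag{18}
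$$

*Step 4: the conditional variance.* Apply the Efron–Stein inequality to $F(\pm t_0)-F(0)$ given $\mathcal F$, treating $\xi$ as one variable.

The gradient in $\xi$ is $\delta_{\pm t_0}-\delta_0$, of norm $O_\prec(r^2)$, and $\Sigma\preceq nwI$. By the Gaussian Poincaré inequality, $\xi$ contributes $O_\prec(nwr^4)$.

By (17), deleting an active observation changes $F(\pm t_0)-F(0)$ by
$$
\ell(X_i,\bar C+\delta^{(i)}_{\pm t_0})-\ell(X_i,\bar C+\delta_0^{(i)})+O_\prec(r^2).
$$
This is $O_\prec(r^2)$ by Step 1 and (4). There are $O_\prec(nw)$ active observations. Hence
$$
\operatorname{Var}(Q_\pm\mid\mathcal F)\prec nwr^4/t_0^2=n^{-1-2\alpha}.\tag{19}
$$

*Step 5: the conditional mean.* Write $E_{\mathcal F}$ for expectation given $\mathcal F$, and let $\Pi$ multiply block $k$ by $\pi_k$. Let $z_i$ be the label used for observation $i$ at $\delta_t$. Take the inner product of the stationarity equation for $\delta_t$ with $u$. By (9) and the bound on the counts in Lemma A.3,
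$$
u^T\Pi\delta_t=\frac{u^TZ}n+\frac1n\sum_{i\in\mathcal L}\{\psi_{z_i}(X_i)-\psi_{z(X_i)}(X_i)\}+O_\prec(r^{5/2}+t_0/n).\tag{20}
$$
The remainder is $O_\prec(n^{-1/2-\alpha})$.

By (12), $z_i=z^G(X_i)$ in the notation of Lemma A.4, with $\delta=\delta_t^{(i)}$. A fresh observation that is inactive has $z^G(X)=z(X)$ w.o.p., by (4) and (13). So, up to a negligible error, averaging the $i$th summand over the active $X_i$ gives $1/\rho$ times its average over a fresh $X$. By Lemma A.4 and (14),
$$
\rho\,E_{\mathcal F}\{\psi_{z_i}(X_i)-\psi_{z(X_i)}(X_i)\}=E_{\mathcal F}J(\delta_t^{(i)})+\frac{\langle\psi,q\rangle_\partial}n+O_\prec(n^{-1/2-\alpha}),\tag{21}
$$
where
$$
J(\delta)=E\{\psi_{z(X,\bar C+\delta)}(X)-\psi_{z(X)}(X)\}=-u^T\nabla W(\bar C+\delta)+\sum_k\pi_k(\bar C+\delta)\,u_k^T\delta_k.
$$
Taylor expansion, Lemma A.1 and (9) give
$$
J(\delta_t^{(i)})=u^T(\Pi-\Gamma)\delta_t^{(i)}-\tfrac12\zeta^T\Gamma_u\zeta+O_\prec(r^{5/2}).
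$$
By (18), under $E_{\mathcal F}$ we may replace $\delta_t^{(i)}$ by $\delta_t$ in the linear term.

The right side of (21) is $O_\prec(r^{3/2})$, and $|\mathcal L|/(n\rho)=1+O_\prec((nw)^{-1/2})$. Replacing this ratio by one therefore costs $O_\prec(n^{-3/4})$. Now substitute (21) into the conditional expectation of (20). The terms in $\Pi$ cancel, and $\Gamma u=v$, so
$$
E_{\mathcal F}\,v^T\delta_t=E_{\mathcal F}\Big\{\frac{u^TZ}n-\frac12\zeta^T\Gamma_u\zeta\Big\}+\frac{\langle\psi,q\rangle_\partial}n+O_\prec(n^{-1/2-\alpha}).
$$

W.o.p., $Z$ is the sum of an $\mathcal F$-measurable vector, $\xi$, and the active terms $g(X_i)$. Hence $\operatorname{Var}(u^TZ\mid\mathcal F)\prec nw$. Expanding the quadratic form shows that $\zeta^T\Gamma_u\zeta$ has mean $\operatorname{tr}(\Gamma_u\Gamma^{-1}V\Gamma^{-1})/n$ and variance $O(p/n^2+p^2/n^3)=o(1/n)$. Together with (5), these facts yield
$$
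\sup_{|t|\le t_0}E\big|E_{\mathcal F}\,v^T\delta_t-v^T\zeta-v^T\beta/n\big|=o(n^{-1/2}).\tag{22}
$$

By (19) and (22), both $Q_+$ and $Q_-$ equal $v^T\zeta+v^T\beta/n+o_p(n^{-1/2})$. Thus (11) proves (2).

Finally, $\|\beta\|=O(p)$ by (5). Under (iv), every unit projection of $X$ has a bounded density, so its variance on each cell is bounded below. Hence $V\succeq cI$ for a constant $c>0$, and $s_v\asymp1$. By (i) and Lyapunov's theorem, $\sqrt n\,v^T\zeta/s_v\to N(0,1)$. The remaining assertions follow. □

**Proof of Theorem 2.** We may assume $2/5\le a<1/2$. Then $r^2=n^{a-1}$ is polynomially smaller than $n^{-1/2}$. We follow the preceding proof with the same $R$ and $w$, and with $t_0=\bar p$. Step 1 remains valid, with (10) now $O_\prec(r)$.

In Step 2, take $N_i=0$. Subtract from $S$ an artificial term $\xi^T\delta$, where $\xi\sim N(0,\bar pI)$ is independent of the data. By (8), this moves the minimizer by $O_\prec(r^2)$, so it suffices to treat the perturbed problem.

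The proofs of (13) and (17) used only $\Sigma\succeq\bar pI$, and they still apply. We do not need (14), since (13) gives $\langle\psi,G\rangle_\partial\prec r^2$. We do not need (18), since $\|\delta_t-\delta_t^{(i)}\|\prec r^2$.

Step 4 now gives $\operatorname{Var}(Q_\pm\mid\mathcal F)\prec nwr^4/t_0^2=w/n$. In Step 5, the additional term $u^T\xi/n$, the term $t_0/n$ and both second-order terms are $O_\prec(r^2)$. Hence $v^T\hat\delta=v^T\zeta+o_p(n^{-1/2})$.

A Lloyd fixed point $\bar C+\delta$ with $\|\delta\|\le\eta_0$ has $D_n(\delta)=0$. By (7) and Lemma A.1(a),
$$
\gamma\|\delta-\hat\delta\|\prec r\|\delta-\hat\delta\|^{1/2}+r^2.
$$
All such points therefore lie within $O_\prec(r^2)$ of $\widehat C$. □

**Proof of Theorem 3.** Assumptions (i) and (iv) are immediate. The components of two centers orthogonal to $e_1$ span at most two dimensions. By rotation invariance, it therefore suffices to check (ii) for $p=3$.

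Let $C^\mu=(\mu e_1,-\mu e_1)$, so that $W(C^\mu)\le3/2$. Fix a large absolute constant $d_0$, and then take $\mu$ large. If $d(C,C^\mu)\ge d_0$, one of the two component means is at least $d_0/2$ from both centers, and so $W(C)\ge2$. On the ball $\|C-C^\mu\|\le d_0$, the face lies at distance of order $\mu$ from both means. Formula (1) then shows that $\Gamma(C)\to\frac12I$ uniformly on this ball as $\mu\to\infty$. The stationary point $(c_*e_1,-c_*e_1)$, with $c_*=E|e_1^TX|$, lies in the ball. It is therefore the optimum, and (ii) holds.

At $C=(ce_1,-ce_1)$ we have $\Pi=\frac12I$, and the single edge weight of $L$ is $\phi(\mu)/(2c)$. By (3),
$$
\tau(C)=\tau_0(C)+\frac{p-1}2\Big\{1+\frac c{c-2\phi(\mu)}\Big\}.
$$
Also $\nabla W(C)=\frac12(c-c_*)(e_1,-e_1)$. The functional $\hat c$ corresponds to $v=\frac12(e_1,-e_1)$, to which (2) applies after rescaling. For this vector, $\Gamma^{-1}v=(e_1,-e_1)$. Therefore
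$$
v^T\beta=\frac{d\tau}{dc}\Big|_{c=c_*}=-\frac{p\,\phi(\mu)}{\{c_*-2\phi(\mu)\}^2}+O(1),\qquad s_v^2=\operatorname{Var}|e_1^TX|=1+\mu^2-c_*^2.
$$
Theorem 1 completes the proof. □

**Proof of Theorem 4.** Let $\widehat{\mathcal A}$ be the selected set. Put $\mathcal S=\mathcal A\cup\widehat{\mathcal A}$, $m_+=|\widehat{\mathcal A}\setminus\mathcal A|$ and $m_-=|\mathcal A\setminus\widehat{\mathcal A}|$. Every subvector of $X$ that contains the variables in $\mathcal A$ satisfies (i), (ii) and (iv). All statements below hold with probability tending to one.

First we localize. By Bernstein's inequality and a net argument, the sample second-moment matrix of any $m$ variables has norm $O(1+m\log(ep)/n)$, simultaneously over all such sets. Comparing $\widehat C^\lambda$ with $C=0$, and using the decomposition in Lemma A.2, gives
$$
\lambda|\widehat{\mathcal A}|\lesssim1+|\widehat{\mathcal A}|\log(ep)/n.
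$$
Thus $|\widehat{\mathcal A}|\lesssim n^b$, and $|\mathcal S|\log(ep)=o(n)$. Since $\|\bar C\|\lesssim1$, the signal condition implies $\lambda p_0\to0$. Hence $W_n(\widehat C^\lambda)\le W_n(\bar C)+o(1)$. Lemma A.2 and a union bound over supports show that, after relabeling, $\|\widehat C^\lambda-\bar C\|=o_p(1)$.

Next, let $\delta^\circ$ minimize $\frac12\delta^T\Gamma\delta-Z^T\delta/n$ among vectors supported on $\mathcal A$. Every entry of $\delta^\circ$ and of $\Gamma\delta^\circ-Z/n$ is a linear form in $Z/n$ with bounded coefficient norm. These entries are therefore uniformly $O_\prec(n^{-1/2})$. The second vector vanishes on $\mathcal A$.

Apply Lemma A.3 to each possible $\mathcal S$, with $\bar p=|\mathcal S|$ and $r_{\mathcal S}^2=|\mathcal S|/n$. The union bound is valid because $\log p=n^{o(1)}$. For $\delta$ supported on $\mathcal S$, the coordinates of $D_n(\delta)-(\Gamma\delta-Z/n)$ in $\mathcal S$ have norm
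$$
O(\|\delta\|^2)+O_\prec(r_{\mathcal S}\|\delta\|^{1/2}+r_{\mathcal S}^2).
$$
Put $\Delta=\widehat C^\lambda-\bar C-\delta^\circ$. Integrating from $\delta^\circ$ to $\delta^\circ+\Delta$ and applying Young's inequality gives
$$
W_n(\widehat C^\lambda)-W_n(\bar C+\delta^\circ)\ge\frac\gamma2\|\Delta\|^2-O_\prec\big\{m_+/n+(p_0/n)^{3/2}\big\}.
$$

By optimality, the left side is at most $\lambda(m_--m_+)$. Each omitted informative variable $j$ contributes at least $\frac14\|\bar C_{(j)}\|^2$ to $\|\Delta\|^2$. By the condition on $b$,
$$
\frac\gamma8\,m_-\min_{j\in\mathcal A}\|\bar C_{(j)}\|^2+\lambda m_+\le\lambda m_-+o(\lambda)(m_++1).
$$
This forces $m_+=m_-=0$. Every competitor supported on $\mathcal A$ has penalty at most $\lambda p_0$, so $\widehat C^\lambda$ minimizes $W_n$ among them. Theorem 1, applied to the variables in $\mathcal A$, gives the expansion. □
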